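# The regret of heuristics for joint network pricing and resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much revenue rolling-horizon heuristics lose against the optimal policy in the periodic network pricing model of Bertsimas and de Boer. We assume smooth, strongly concave revenue functions, log-concave multiplicative noise that is independent over time, and a deterministic solution in which every product is sold and every resource is scarce. If demand has coefficient of variation at most $\rho$, their dynamic programming based method loses $O(\rho^4)$ in total, whatever the number of periods $T$. So does a simpler method that models randomness in the last period only, and the exponent is best possible for both. For time-homogeneous demand, small $\rho$, large $T$ and net safety stocks bounded away from zero, demand aggregation loses $\Theta(\rho^2\log T)$, demand disaggregation loses $\Theta(\rho^2T)$, and re-solving the deterministic model loses $\Theta(\rho)$.

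## 1 Introduction

We consider a firm that sells several products made from a common stock of resources. In each period it posts prices and limits the sales of each product before demand is known. Bertsimas and de Boer (2002) formulated this problem as a dynamic program. Since that program is too large to solve, they proposed three heuristics: demand aggregation (DAM), demand disaggregation (DDM), and a method that solves one dynamic program per product (DPM).

They compared these heuristics by simulation with each other, with a deterministic model, and with an upper bound that differed from the revenue of DPM by 2% to 18%. Such comparisons do not reveal the *regret* of a heuristic, which is its loss against the optimal policy. We ask how this regret depends jointly on the variability of demand and on the length of the horizon. The answer shows where a model of uncertainty helps and where it does harm.

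### 1.1 Literature review

*Network pricing*

Gallego and van Ryzin (1997) showed that fixed prices from a deterministic model lose $O(\sqrt T)$. Jasin (2014) obtained $O(\log T)$ by re-solving. Wang and Wang (2022) proved that re-solving has $O(1)$ regret away from certain boundary cases. They treat stationary demand, for one product or for several products with separate inventories. Li, Wang and Zhang (2026) obtain constant regret for assortment decisions in a network. These papers determine the dependence on the horizon. To our knowledge, the sharp dependence on the noise has not been studied in this literature, nor has the regret of DAM, DDM or DPM.

*Control under small noise*

Fleming (1971) showed that deterministic feedback control has a loss of fourth order in the noise. Messerer et al. (2024) prove this in discrete time for smooth unconstrained problems with a fixed horizon, and illustrate that it can fail under state constraints. It does fail in our problem, where the deterministic model has a first-order loss.

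*Dual bounds*

Martingale multipliers go back to Rockafellar and Wets (1976); see also Brown, Smith and Sun (2010). We build such a multiplier from the bid prices of the heuristic under study. The idea of following a re-solved state as an approximate martingale up to an exit time is taken from Jasin (2014) and Wang and Wang (2022).

### 1.2 Contributions and outline

Table 1 summarizes our results, all of which require the assumptions of Section 2.1.

Table 1: Total regret over $T$ periods

| Method | Regret | Further conditions |
|---|---|---|
| Dynamic programming based (DPM) | $O(\rho^4)$ | none |
| Last-period newsvendor (LNM, new) | $O(\rho^4)$ | none |
| Deterministic, re-solved (DET) | $\Theta(\rho)$ | those of Theorem 6 |
| Demand aggregation (DAM) | $\Theta(\rho^2\log T)$ | those of Theorem 6 |
| Demand disaggregation (DDM) | $\Theta(\rho^2T)$ | those of Theorem 6 |

The first two bounds are uniform in the horizon and of fourth order in the noise at the same time. They hold with hard resource constraints, shared resources and time-varying demand curves. The last three rows show that over a long horizon, two of the stochastic heuristics do worse than ignoring randomness.

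Section 2 presents the model and Section 3 the heuristics. Section 4 gives the regret bounds. Section 5 works out an example in which the fourth order is attained, and Section 6 concludes. All proofs are in the appendix.

## 2 The Model

### 2.1 Assumptions

There are $n$ products and $m$ resources, with initial supply $c$. One unit of product $i$ consumes the column $A_i\ne0$ of a non-negative $m\times n$ matrix $A$ of rank $m$. Periods are counted backwards, $k=T,\dots,1$.

We use expected demand as the decision variable. To obtain expected demand $q\in[0,\bar q_{ik}]$ for product $i$ in period $k$, the firm posts the price $P_{ik}(q)=r_{ik}(q)/q$, where $P_{ik}(0)=r_{ik}'(0)$. Realized demand is $qZ_{ik}$. We assume the following for some $\eta\in(0,1)$.

1. Each $r_{ik}$ is three times continuously differentiable, vanishes at $0$ and $\bar q_{ik}$, and has $r_{ik}''\le-\eta$. Its first three derivatives and $\bar q_{ik}$ are at most $1/\eta$ in absolute value.
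2. The vectors $Z_k=(Z_{ik})_i$ are independent over periods. Each $Z_{ik}\ge0$ has a log-concave density, mean 1 and standard deviation at most $\rho\le1$.
3. The deterministic problem
$$\max\Big\{\sum_{i,k}r_{ik}(q_{ik}):\ A\sum_kq_k\le c\Big\}\tag{1}$$
has an optimal solution $q^*$ and multipliers $\lambda^*$ whose components are all at least $\eta$.

Assumptions 1 and 2 cover linear demand with Erlang noise, the family tested by Bertsimas and de Boer. Demands within a period may be dependent. Assumption 3 is a nondegeneracy condition.

### 2.2 Model formulation

In period $k$ the firm knows its remaining supply $c_k$, where $c_T=c$. It chooses expected demands $q_k$ and sales limits $x_k\ge0$ with $Ax_k\le c_k$. Then
$$S_{ik}=\min\{q_{ik}Z_{ik},x_{ik}\},\qquad c_{k-1}=c_k-AS_k .$$
A policy earns $J=E\sum_{i,k}P_{ik}(q_{ik})S_{ik}$. Its regret is $J^*-J$, where $J^*$ is the supremum over non-anticipating policies. In the last period it is optimal to maximize $\sum_iR_i(x_i)$ subject to $Ax\le c_1$, where
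$$R_i(x)=\max_qP_{i1}(q)\,E\min\{qZ_{i1},x\}.$$

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $A$ and $\eta$. A function is *smooth* if it is bounded and has a bounded Lipschitz derivative, with such constants. The small positive constants $\delta_0,\rho_0,\delta,\gamma,\tau_0$ are chosen in this order and also depend only on $A$ and $\eta$. We write $\circ$ for the componentwise product and put $\psi(t)=\min\{t^2,|t|\}$.

### 2.3 Structural results

Fix a product and drop its index. Let $b^*=A_i^\top\lambda^*$ and $B_a=[b^*-a\delta_0,\,b^*+a\delta_0]$. For a unit cost $b$, let
$$\pi_k^0(b)=\max_q\{r_k(q)-bq\},$$
and let $d_k^0(b)$ be the maximizer. We take $\delta_0$ so small that on $B_4$ we have $b\ge1/C$ and $d_k^0\ge3\eta/4$. Then $\pi_k^0\ge\eta(d_k^0)^2/2\ge1/C$ and $\bar q_k-d_k^0\ge1/C$.

**Theorem 1:** Let $Z=1+\sigma\xi\ge0$, where $\xi$ is log-concave with mean 0 and variance 1, and $0<\sigma\le\rho_0$. For $b\in B_4$, the function $P_k(q)E\min\{qZ,x\}-bx$ has a unique maximizer $(q(b),x(b))$. It satisfies
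$$x=q(1+\sigma z),\qquad \Pr(\xi>z)=b/P_k(q),\qquad z=O(1).$$
The functions $q(b)$ and $x(b)$ are smooth. Each differs from $d_k^0$ by $O(\sigma)$, both in value and in derivative.

**Proof:** See appendix. ■

Put $(\pi_k,d_k)=(\pi_k^0,d_k^0)$, with one exception. If $\rho\le\rho_0$, let $\pi_1(b)=\max_x\{R(x)-bx\}$ and let $d_1(b)$ be the maximizer. In all cases, on $B_4$ the function $d_k$ is smooth and
$$\pi_k'=-d_k,\qquad d_k\ge\eta/2,\qquad d_k'\le-1/C,\qquad R(x)\le\pi_1(b)+bx .\tag{2}$$
The last inequality uses $R(x)-bx\le\max_q(P_1(q)-b)^+q=\pi_1^0(b)$.

**Theorem 2:**

(a) Let $k\ge2$ and $q\in[0,\bar q_k]$. Let $V\in B_3$ and $S\in[0,qZ_k]$ be random variables, and put $\beta=E[VZ_k]$. Then $\pi_k(\beta)-E[(P_k(q)-V)S]$ lies between $1/C$ and $C$ times
$$(q-d_k(\beta))^2+E[qZ_k-S].$$

(b) Let $b\in B_2$, $x\ge0$, $t=x-d_1(b)$ and $g=\pi_1(b)+bx-R(x)$. Then $\psi(t)/C\le g\le C(t^2+\rho^4)$. Wherever $R$ is differentiable,
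$$R'(x)=b+t/d_1'(b)+O(g+\rho^2).$$

**Proof:** See appendix. ■

We now return to the network. Write $d_k(\lambda)=(d_{ik}(A_i^\top\lambda))_i$, and let $D_k=\sum_{j\le k}d_j$, both for a single product and for the vector. Choose $\delta$ so that $|\lambda-\lambda^*|\le3\delta$ implies $\lambda\ge0$ and $A_i^\top\lambda\in B_1$ for each product.

On this ball the map $G=AD_k/k$ is smooth. Its Jacobian is symmetric with eigenvalues at most $-1/C$, so $G$ has a Lipschitz inverse. By the inverse function theorem, if $|\lambda-\lambda^*|\le\delta$ and $|w|\le\delta/C$, then
$$G(\lambda)+w=G(\lambda'),\qquad |\lambda'-\lambda|\le\delta,\qquad \lambda'=\lambda+\nabla G(\lambda)^{-1}w+O(|w|^2).\tag{3}$$
The same holds if the functions $D_{ik}/k$ are replaced by any smooth functions with derivatives at most $-1/C$.

## 3 The multi-period heuristics

Each method below is re-solved in every period. We analyze the methods with their subproblems solved exactly and ties broken arbitrarily. The first three are due to Bertsimas and de Boer (2002).

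### 3.1 Demand aggregation and disaggregation

DAM is designed for time-homogeneous demand. In period $k$ it solves the single-period problem with supply $c_k$ and demands $q_i(Z_{ik}+\dots+Z_{i1})$. It applies the resulting prices and limits in the current period.

DDM plans a separate allocation $v_j\ge0$ for each remaining period. It maximizes
$$\sum_i\sum_{j\le k}P_{ij}(q_{ij})E\min\{q_{ij}Z_{ij},v_{ij}\}\quad\text{subject to}\quad A\sum_{j\le k}v_j\le c_k .$$
It then uses $q_k$ with the limits $x_k=\sum_{j\le k}v_j$.

### 3.2 The dynamic programming based method

For each product let $J_{i0}=0$ and $J_{ik}(x)=\max_q\Psi_{ik}(x,q)$, where
$$\Psi_{ik}(x,q)=E\big[P_{ik}(q)\min\{qZ_{ik},x\}+J_{i,k-1}((x-qZ_{ik})^+)\big].\tag{4}$$
DPM chooses limits $x_k\ge0$ that maximize $\sum_iJ_{ik}(x_{ik})$ subject to $Ax_k\le c_k$. It takes $q_{ik}$ to maximize $\Psi_{ik}(x_{ik},\cdot)$.

### 3.3 The deterministic and last-period newsvendor methods

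DET solves (1) for the remaining periods and supply. If the plan is $v_k,\dots,v_1$, it uses $q_k=v_k$ and $x_k=\sum_{j\le k}v_j$.

LNM changes one term of that problem. It solves
$$\max\Big\{\sum_i\Big(R_i(v_{i1})+\sum_{j=2}^kr_{ij}(v_{ij})\Big):\ A\sum_{j\le k}v_j\le c_k,\ v\ge0\Big\}.\tag{5}$$
For $k\ge2$ it uses the plan as DET does. In the last period it prices optimally for the limits $v_1$. Problem (5) is convex whenever the $R_i$ are concave, for example under the conditions of Theorem 2 of Bertsimas and de Boer. Our bounds do not require concavity of $R_i$ or $J_{ik}$.

## 4 Bounds on the regret

We first relate the regret of a policy to its pricing errors. Put
$$\tau_k^2=\rho^2\log(k+1)/k,$$
and take $\tau_0\le\rho_0/2$. A supply $c_k$ is *good* in period $k$ if $\tau_k\le\tau_0$ and $c_k=AD_k(\lambda)$ for some $\lambda$ with $|\lambda-\lambda^*|\le\delta$. This $\lambda$ is unique, and we call it the *bid price*. For $k\ge2$, the *error* of a policy at a good supply is $e_k=q_k-d_k(\lambda)$.

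A policy has *accuracy* $(\varepsilon_k)_{k\ge2}$ if it acts optimally in period 1 and, at every good supply in every period $k\ge2$,
$$|e_k|\le\varepsilon_k,\qquad x_{ik}\ge q_{ik}+\eta(k-1)/4\quad\text{for all }i.\tag{6}$$
For example, let $\rho\le\rho_0$. At a good supply, the plan $v_j=d_j(\lambda)$ uses all resources and uniquely maximizes the Lagrangian of (5). So LNM has accuracy 0.

**Theorem 3:** Consider a policy with accuracy $(\varepsilon_k)$ and revenue $J$.

(a) $J^*-J\le C\big(\rho^4+\sum_k\varepsilon_k^2\big)$.

(b) Suppose that $\rho\le\rho_0$, and that $|e_k|\ge\underline\varepsilon_k$ at every good supply, where $0\le\underline\varepsilon_k\le1$. Then
$$J^*-J\ge\frac1C\sum_k\underline\varepsilon_k^2-C\Big(\rho^4+\sum_k\varepsilon_k^4\Big).$$

**Proof:** See appendix. ■

To apply this to DPM we need the slope of the value functions in (4).

**Theorem 4:** Fix a product and $b\in B_1$. Let $\Gamma_k(x)=bx+\sum_{j\le k}\pi_j(b)-J_k(x)$ and $t=x-D_k(b)$. Then:

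(a) $\Gamma_k(x)\ge k\,\psi(t/k)/C$ for all $x\ge0$;

(b) $\Gamma_k(D_k(b))\le Ck\tau_k^2$;

(c) $J_k'(x)=b+t/D_k'(b)+O(\tau_k^2+t^2/k^2)$ for almost all $x>0$.

**Proof:** See appendix. ■

It follows that the errors of DPM are $O(\tau_k^2)$. Their squares are summable, which gives our main result.

**Theorem 5:** Under Assumptions 1–3, for all $T\ge1$ and $\rho\le1$,
$$J^*-J^{DPM}\le C\rho^4,\qquad J^*-J^{LNM}\le C\rho^4 .$$

**Proof:** See appendix. ■

To interpret the bound, multiply demand and supply by $K$ and let the noise be Erlang with shape $K$. Then $\rho^2=1/K$, the same scaling as for Poisson arrivals. Revenue is of order $KT$, while the total loss of either method is $O(1/K)$.

We turn to the other methods. Call demand *time-homogeneous* if $r_{ik}=r_i$ and $Z_k=\mathbf 1+\rho\xi_k$, where the vectors $\xi_k$ are identically distributed and their components have variance 1. Then $q_k^*$ does not depend on $k$, and we write it as $q^*$. Define $z_i$ by
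$$\Pr(\xi_{ik}>z_i)=\alpha_i,\qquad \alpha_i=A_i^\top\lambda^*/P_i(q_i^*).$$
Define $\hat z_i$ in the same way for a standard normal variable, and put
$$\kappa=A(q^*\circ z),\qquad\hat\kappa=A(q^*\circ\hat z).$$
By Theorem 1, these vectors are the net safety stocks of the resources per unit of noise.

**Theorem 6:** There are $\rho_1>0$ and $T_1$, depending only on $A$ and $\eta$, with the following property. Suppose that Assumptions 1–3 hold, demand is time-homogeneous, $\rho\le\rho_1$ and $T\ge T_1$. Then
$$J^*-J^{DET}\le C\rho,\qquad J^*-J^{DDM}\le C\rho^2T,\qquad J^*-J^{DAM}\le C\rho^2\log T .$$
If $|\kappa|\ge\eta$, the first two inequalities also hold in reverse with $1/C$ in place of $C$. If $|\hat\kappa|\ge\eta$, so does the third.

**Proof:** See appendix. ■

DAM and DDM adjust the current price to provide a safety stock, although later price changes would absorb most of the current noise. The resulting errors have order $\rho/\sqrt k$ and $\rho$ respectively. DET avoids these errors but omits the safety stock in the last period, where it is needed. Under the conditions of the theorem, DET earns more than DDM once $T\ge C/\rho$, and more than DAM once $\log T\ge C/\rho$.

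For homogeneous demand, Table 9 of Bertsimas and de Boer reports gains of DPM over their deterministic model of 0.30%, 0.45% and 0.85% at $\rho=0.32$, $0.5$ and $1$. These gains are nearly proportional to $\rho$, although such noise levels need not lie in the range of Theorem 6.

## 5 The role of pooling

DPM prices each product as if it had to absorb its own noise. LNM prices as if the noise before the last period cancelled across products. A small example measures both mistakes and shows that the exponent in Theorem 5 is sharp.

**Theorem 7:** Let $T=2$, and let $n$ products each use one unit of a single resource with supply $n/2$. Let $r_{ik}(q)=q(1-q)$, and let the $Z_{ik}$ be independent and uniform with mean 1 and standard deviation $\rho$. For fixed $n$ and $\rho\to0$,
$$J^*-J^{DPM}\ge\frac{(n-1)^2}{32n}\rho^4-O(\rho^5),\qquad J^*-J^{LNM}\ge\frac{\rho^4}{32n}-O(\rho^5),$$
$$J^{LNM}-J^{DPM}=\frac{n-2}{32}\rho^4+O(\rho^5).$$

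**Proof:** See appendix. ■

For small noise in this example, the simpler method is the better one as soon as three products share the resource.

## 6 Conclusions

In a nondegenerate network with log-concave noise, the regret of a rolling-horizon method that handles the last period correctly is governed by the sum of its squared pricing errors. For the dynamic programming based method this sum is $O(\rho^4)$ over any horizon. A newsvendor term in the last period achieves the same guarantee, while safety stocks in earlier periods can cause losses that grow with the horizon.

Our constants depend on the network, and we have not estimated them. We also have not treated slack or degenerate resources, unsold products, or cross-price effects.

## APPENDIX

We use two inequalities for non-negative sequences (Hardy, Littlewood and Pólya, 1952, Theorems 326 and 331). For $p>1$,
$$\sum_k\Big(\frac1k\sum_{j\le k}a_j\Big)^2\le4\sum_ka_k^2,\qquad\sum_k\Big(\sum_{j\ge k}\frac{a_j}j\Big)^p\le p^p\sum_ka_k^p.\tag{7}$$

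We also use standard facts about a log-concave variable $\xi$ with mean 0, variance 1 and density $f$. Its fourth moment is bounded by an absolute constant. Define $Q$ by $\Pr(\xi>Q(u))=u$. Then $f(Q(u))$ is concave on $(0,1)$, and its value at $1/2$ lies in $[12^{-1/2},2^{-1/2}]$ (Bobkov, 1996, 1999). Also $|Q(1/2)|\le1$ and $Q'=-1/f(Q)$. Hence on each compact subinterval of $(0,1)$, the function $Q$ is smooth and $|Q'|$ is bounded below, uniformly over all such $\xi$. We write $\ell(z)=E(\xi-z)^+$.

**Proof of Theorem 1:** Drop the index $k$. A maximizer exists because $b>0$. The choice $q=x=d^0(b)$ earns at least $\pi^0(b)-C\sigma>0$, and any choice earns at most $(r(q)-bq)^+$. By strong concavity, every maximizer has $|q-d^0(b)|\le C\sqrt\sigma$.

Since $P(d^0)-b=\pi^0/d^0\ge1/C$, the ratio $b/P(q)$ stays in a fixed compact subinterval of $(0,1)$ for $q$ near $d^0$. The optimal $x$ for such a $q$ is the critical fractile $q(1+\sigma z)$, with $z=Q(b/P(q))$.

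In terms of $q$ and the stocking factor $z$ (cf. Petruzzi and Dada, 1999), the objective is $r(q)(1-\sigma\ell(z))-bq(1+\sigma z)$. Its first-order condition in $q$ is
$$r'(q)=b+\sigma\phi(q,b),\qquad\phi=\frac{b\,(z+\ell(z))}{1-\sigma\ell(z)},\qquad z=Q(b/P(q)).\tag{8}$$
The function $\phi$ is smooth. For small $\rho_0$ we have $r''-\sigma\phi_q\le-\eta/2$, so (8) has only one solution near $d^0$. This solution is $d^0+O(\sigma)$. By the implicit function theorem,
$$q'(b)=\frac{1+\sigma\phi_b}{r''(q)-\sigma\phi_q},$$
which is Lipschitz and equals $(d^0)'(b)+O(\sigma)$. The claims for $x=q+\sigma qz$ follow. ■

**Proof of Theorem 2:** (a) The quantity in question equals
$$[\pi_k(\beta)-r_k(q)+\beta q]+E[(P_k(q)-V)(qZ_k-S)].$$
Since $\beta\in B_3$, the first term lies between two positive multiples of $(q-d_k(\beta))^2$. This gives the upper bound. It also gives the lower bound if $P_k(q)\ge b^*+4\delta_0$. Otherwise, for small $\delta_0$,
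$$E[(P_k(q)-V)S]\le7\delta_0\bar q_k\le\pi_k(\beta)/2 .$$
The quantity is then at least $1/C$, while the expression it is compared with is at most $C$.

(b) For $|b'-b|\le\delta_0$, (2) gives
$$g\ge\pi_1(b)-\pi_1(b')-(b'-b)x\ge-(b'-b)t-C(b'-b)^2 .$$
Maximizing over $b'$ yields $g\ge\psi(t)/C$.

Suppose that $\rho\le\rho_0$ and $x=d_1(b')$ with $b'\in B_3$. The line $y\mapsto\pi_1(b')+b'y$ touches $R$ from above at $x$. Hence $g=O(t^2)$ and $R'(x)=b'=b+t/d_1'(b)+O(t^2)$, and here $t^2\le Cg$.

In all other cases $\rho>\rho_0$ or $|t|\ge1/C$. Since $R$ is non-negative and Lipschitz, both $g$ and the error in the formula for $R'$ are $O(1+|t|)$. This implies the stated bounds. ■

**Proof of Theorem 3:** Let $E_k$ denote expectation given $Z_T,\dots,Z_{k+1}$.

*Step 1: a bound for all policies.* Let $\Lambda_T,\dots,\Lambda_1$ be a martingale such that $\Lambda_k$ is known at the start of period $k$ and $|\Lambda_k-\Lambda'|\le3\delta$ for $\Lambda'=\lambda^*$. Put
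$$\beta_{ik}=E_k[A_i^\top\Lambda_{k-1}Z_{ik}]\quad(k\ge2),\qquad\beta_{i1}=A_i^\top\Lambda_1,\qquad U=\Lambda_T^\top c+\sum_{i,k}E\,\pi_{ik}(\beta_{ik}).$$
Every policy satisfies $\Lambda_T^\top c=\sum_{k\ge2}E[\Lambda_{k-1}^\top AS_k]+E[\Lambda_1^\top c_1]$. If its last prices are optimal for its last limits, then
$$\begin{aligned}U-J={}&\sum_{k\ge2}\sum_iE\big[\pi_{ik}(\beta_{ik})-(P_{ik}(q_{ik})-A_i^\top\Lambda_{k-1})S_{ik}\big]\\&+\sum_iE\big[\pi_{i1}(\beta_{i1})+\beta_{i1}x_{i1}-R_i(x_{i1})\big]+E\big[\Lambda_1^\top(c_1-Ax_1)\big].\end{aligned}\tag{9}$$
Write $y_k=q_k$ for $k\ge2$, $y_1=x_1$ and $u_k=(d_{ik}(\beta_{ik}))_i$. Applying Theorem 2 conditionally in each period gives
$$U-J\ge\frac1C\sum_kE\min\{1,|y_k-u_k|^2\}.\tag{10}$$
In particular, $J^*\le U$.

*Step 2: the martingale.* Now run the given policy. Put $\varepsilon_1=0$ and $h_k=\sum_{j\ge k}\varepsilon_j/j$. Call period $k$ *calm* if $|Z_k-\mathbf 1|\le\gamma k$. Call it *active* if $h_k\le\gamma$, the supply $c_k$ is good, and all earlier periods were active and calm. Let $N$ be the number of inactive periods, so that these are $N,\dots,1$.

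We have $c=AD_T(\lambda^*)+O(\rho)$. If $\tau_T\le\tau_0$, then (3) shows that $c$ is good, with a bid price $\lambda_T$ within $C\rho/T\le\delta/4$ of $\lambda^*$. Otherwise put $\lambda_T=\lambda^*$.

Suppose that period $k\ge2$ is active and calm, with bid price $\lambda_k$. For small $\gamma$, (6) shows that no limit binds. Thus
$$c_{k-1}=AD_{k-1}(\lambda_k)-A\big(e_k+q_k\circ(Z_k-\mathbf 1)\big).$$
Since $|e_k|\le\varepsilon_k\le\gamma k$, (3) gives $c_{k-1}=AD_{k-1}(\lambda_k+F(Z_k))$. Here $F$ is $C/k$-Lipschitz on the calm set, $|F|\le\delta$, and
$$F(Z)=H(Z-\mathbf 1)+O\big(\varepsilon_k/k+|Z-\mathbf 1|^2/k^2\big)$$
for a matrix $H=O(1/k)$ known at the start of the period. Put $Y_k=F(Z_k)$ in this case and $Y_k=0$ otherwise. Define $\lambda_{k-1}=\lambda_k+Y_k$. Then $\lambda_k$ is the bid price in every active period, and $|\lambda_k-\lambda^*|\le2\delta$ always.

In an active period, $E_k[|Z_k-\mathbf 1|;\text{ not calm}]\le n\rho^2/(\gamma k)$. Moreover $|Y_k-F(\mathbf 1)|\le C|Z_k-\mathbf 1|/k$ whether or not the period is calm, because $|F(\mathbf 1)|\le C\gamma$. Therefore
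$$|E_kY_k|\le\frac{C\varepsilon_k}k+\frac{C\rho^2}{\gamma k^2},\qquad E_k|Y_k-E_kY_k|^4\le\frac{C\rho^4}{k^4},\tag{11}$$
where $C$ does not depend on $\gamma$ or $\tau_0$.

Let $\Lambda_k=\lambda_k-\sum_{j>k}E_jY_j$, which is a martingale. Only active periods contribute to the sum. So for small $\gamma$ and $\tau_0$,
$$|\Lambda_k-\lambda_k|\le C\gamma+C\tau_0^2/\gamma\le\delta/4,$$
and Step 1 applies. For $k\ge2$ we have $\beta_{ik}=A_i^\top\Lambda_k+E_k[A_i^\top(Y_k-E_kY_k)(Z_{ik}-1)]$. Hence (11) gives, for all $k$,
$$|\beta_{ik}-A_i^\top\lambda_k|\le C(h_k+\rho^2/k).\tag{12}$$

*Step 3: inactive periods.* The number of $k$ with $\tau_k>\tau_0$ or $h_k>\gamma$ is at most $C\sum_k(\tau_k^4+h_k^4)$. Both sequences are non-increasing in $k$, so any other period $k$ can be inactive in only two ways.

The first is that some period $j>k$ is not calm. This has probability at most $C\rho^4/k^3$.

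The second is that $|\lambda_j-\lambda^*|>\delta$ for some $j\ge k$, which forces $|\Lambda_j-\Lambda_T|\ge\delta/2$. By (11) and the inequalities of Doob and Burkholder, this has probability at most $C(\sum_{j>k}\rho^2/j^2)^2\le C\rho^4/k^2$.

Summing over $k$ and using (7) with $p=4$,
$$EN\le C\Big(\rho^4+\sum_k\varepsilon_k^4\Big).\tag{13}$$
Counting the periods with $h_k>\gamma$ by $C\sum_kh_k^2$ instead, we also get $EN\le C(\rho^4+\sum_k\varepsilon_k^2)$.

*Step 4: part (a).* We evaluate (9) for the given policy. In an active period $k\ge2$, (6) and the fourth moment bound show that expected lost sales are at most $C\rho^4/k^3$. By Theorem 2(a) and (12), the period contributes at most $C(\varepsilon_k^2+h_k^2+\rho^4/k^2)$. An inactive period $k\ge2$ contributes at most $C$.

If period 1 is active, then $\rho\le\rho_0$, $x_1=d_1(\lambda_1)$ and $Ax_1=c_1$. By Theorem 2(b), it contributes at most $C(h_1^2+\rho^4)$. Otherwise it contributes at most $C(1+|c_1|)\le CN$, since either $N=T$ or $c_1$ is bounded by the good supply $c_{N+1}$.

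Summing, and using (7) and Step 3, we obtain
$$U-J\le C\Big(\rho^4+\sum_k\varepsilon_k^2\Big).\tag{14}$$
This proves (a).

*Step 5: part (b).* Run LNM on the same noise and mark its quantities with a tilde. It has accuracy 0, so (14) gives $\tilde U\le\tilde J+C\rho^4\le J^*+C\rho^4$. Apply (10) to both policies, using the martingale of LNM. With $\Delta_k=\min\{1,|y_k-\tilde y_k|\}$, this gives
$$\sum_kE\Delta_k^2\le C(J^*-J+\rho^4).\tag{15}$$

Let $N'=\max\{N,\tilde N\}$, and consider $k>N'$ with $k\ge2$. Since $\tilde q_k=d_k(\tilde\lambda_k)$ and $G$ has a Lipschitz inverse,
$$|e_k|\le C\Delta_k+C|c_k-\tilde c_k|/k .$$
No limit binds in periods $k,\dots,N'+2$, so
$$|c_k-\tilde c_k|\le C\sum_{j=N'+2}^k\Delta_j|Z_j|+|c_{N'+1}-\tilde c_{N'+1}|.$$
If $N'\ge1$, the last term is at most $CN'$, because both supplies are good. If $N'=0$, it equals $|A(x_1-\tilde x_1)|\le C\Delta_1$. Hence
$$|e_k|\le CW_k+\frac Ck\sum_{j\le k}W_j,\qquad W_j=\Delta_j(1+|Z_j|)+1\{j\le N'\}.$$
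By (7), $\sum_k\underline\varepsilon_k^2\le N'+C\sum_jW_j^2$ on every path. Since $Z_j$ is independent of $\Delta_j$, taking expectations and using (13) and (15) proves (b). ■

**Proof of Theorem 4:** Consider any pricing policy for (4) that starts with stock $x$ and prices optimally in period 1. Let $X_j$ be its stock at the start of period $j$. Put $s_j=E_jS_j$ for $j\ge2$ and $s_1=X_1$, so that $E\sum_js_j=x$. Define
$$g_j=\pi_j(b)-(P_j(q_j)-b)s_j\quad(j\ge2),\qquad g_1=\pi_1(b)+bX_1-R(X_1).$$
The policy earns $bx+\sum_j\pi_j(b)-\sum_jEg_j$. So $\Gamma_k(x)$ is the minimum of $\sum_jEg_j$ over such policies. For $b\in B_3$ all $g_j$ are non-negative. We prove (a) and (b) for all $b\in B_2$.

(a) We have just seen that $J_k(x)\le b'x+\sum_j\pi_j(b')$ for $|b'-b|\le\delta_0$. Thus $\Gamma_k(x)\ge-(b'-b)t-Ck(b'-b)^2$. Maximizing over $b'$ gives the claim.

(b) Let $x=D_k$, and define a martingale by $\theta_k=1$ and
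$$\theta_{j-1}=\theta_j\big(1-(Z_j-1)\,d_j/D_{j-1}\big).$$
Then $E(\theta_j-1)^2\le\prod_{l>j}(1+C\rho^2/l^2)-1\le C\rho^2/j$.

In periods $j\ge2$, use $q_j=\theta_jd_j$ until $|\theta_j-1|$ first exceeds $\gamma$, and use $q_j=0$ from then on. This is feasible for small $\gamma$. Before the exit we have $X_j=\theta_jD_j$. For $j\ge2$, expected lost sales are then at most $C\,E(Z_j-1-D_{j-1}/d_j)^+\le C\rho^2/j$. So Theorem 2 gives $g_j\le C(\theta_j-1)^2+C\rho^2/j$ before the exit, including for $j=1$.

If $L\ge1$ periods remain at the exit, the remaining stock is at most $CL$, and these periods contribute at most $CL$. Put $L=0$ if there is no exit. Doob's inequality gives $EL\le C\sum_j\rho^2/j$. Altogether $\Gamma_k(D_k)\le C\rho^2\log(k+1)$.

(c) By induction on (4), each $J_j$ is non-decreasing and $1/\eta$-Lipschitz. Let $\mathcal X$ be the set of positive points at which $J_1,\dots,J_k$ are all differentiable. It has full measure. Put
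$$M=\begin{cases}J_{j-1}'(x-qZ_j)&\text{if }qZ_j<x,\\P_j(q)&\text{otherwise.}\end{cases}$$
Since $Z_j$ has a density, dominated convergence gives, for $x>0$ and $q>0$,
$$\partial_x\Psi_j=EM,\qquad\partial_q\Psi_j=r_j'(q)-E[MZ_j]-P_j'(q)\,E(qZ_j-x)^+.\tag{16}$$
Here $|P_j'|\le C$. The first formula also holds for $q=0$ and $x\in\mathcal X$. If $q$ is optimal at $x\in\mathcal X$, then $\Psi_j(\cdot,q)$ touches $J_j$ from below at $x$, so $J_j'(x)=EM$.

Take $b\in B_2$ with $x=D_k(b)\in\mathcal X$, and run an optimal policy. Almost surely all $X_j$ lie in $\mathcal X\cup\{0\}$. Let $M_j=J_j'(X_j)$ while $X_j>0$. After a stock-out, let $M_j$ be the price at which it occurred. By the preceding paragraph, $M_k,\dots,M_1$ is a bounded martingale. Put $\chi_1=0$ and, for $j\ge2$,
$$\chi_j=E_j[(M_{j-1}-M_j)(Z_j-1)],\qquad\nu_j^2=E(M_{j-1}-M_j)^2 .$$
Then $E\chi_j^2\le\rho^2\nu_j^2$ and $\sum_j\nu_j^2\le C$.

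We claim that
$$s_j-d_j=d_j'(b)\,(M_j+\chi_j-b)+O\big(g_j+\rho^2\,1\{j=1\}\big).\tag{17}$$
Suppose first that $j\ge2$, $X_j>0$ and $0<q_j<\bar q_j$. The first-order condition from (16) reads $M_j+\chi_j=r_j'(q_j)+O(q_j-s_j)$. Expanding $r_j'$ at $d_j$ gives (17), because $(q_j-d_j)^2+(q_j-s_j)\le Cg_j$ by Theorem 2(a). For $j=1$ and $X_1>0$, the claim is Theorem 2(b). In all remaining cases $g_j\ge1/C$ and the other terms are bounded.

For $j\ge2$ we have $g_j\le C$ and $(s_j-d_j)^2\le Cg_j$. So (17) gives $(M_j-b)^2\le C(g_j+\chi_j^2)$. Similarly $(M_1-b)^2\le C(g_1+\rho^2)$, by (17) if $g_1\le1$ and by boundedness otherwise. Using (b),
$$\sum_{j\ge2}(j-1)\nu_j^2=\sum_j\operatorname{Var}M_j\le\sum_jE(M_j-b)^2\le C\rho^2\log(k+1).$$
The Cauchy–Schwarz inequality now yields
$$\sum_jE|\chi_j|\le\rho\sum_{j\ge2}\nu_j\le C\rho^2\log(k+1).$$

Sum (17) over $j$ and take expectations. The left side vanishes, and $EM_j=J_k'(x)$ for all $j$. We obtain $D_k'(b)(J_k'(x)-b)=O(\rho^2\log(k+1))$. Thus
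$$J_k'(D_k(b))=b+O(\tau_k^2)\quad\text{for almost all }b\in B_2 .$$
Finally fix $b\in B_1$. For $x\in D_k(B_2)$, claim (c) follows by expanding the inverse of $D_k$ at $D_k(b)$. For other $x$ we have $|t|\ge k/C$, and (c) holds because $J_k'$ is bounded. ■

**Proof of Theorem 5:** By Theorem 3(a), it suffices to show that both methods have accuracy $C\tau_k^2$. Both act optimally in period 1. Fix a good supply $c_k=AD_k(\lambda)$ with $k\ge2$, and put $b=A^\top\lambda$.

*The limits of DPM.* Let $t=x_k-D_k(\lambda)$. The allocation $D_k(\lambda)$ is feasible, and $b^\top x_k\le\lambda^\top c_k=b^\top D_k(\lambda)$. Therefore
$$\sum_i\Gamma_{ik}(x_{ik})\le\sum_i\Gamma_{ik}(D_{ik})\le Ck\tau_k^2 .$$
Theorem 4(a) gives $|t|\le Ck\tau_k$. In this range the error term in Theorem 4(c) is $O(\tau_k^2)$. Integrating that formula,
$$0\ge\sum_i\big[\Gamma_{ik}(x_{ik})-\Gamma_{ik}(D_{ik})\big]\ge\frac{|t|^2}{Ck}-C\tau_k^2|t| .$$
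Hence $|t|\le Ck\tau_k^2$.

*The prices of DPM.* Fix a product, with limit $x$, deviation $t=x-D_k$ and chosen demand $q$. In the notation of the previous proof,
$$(q-d_k)^2\le Cg_k\le C\Gamma_k(x)\le Ck\tau_k^2 .$$
So for small $\tau_0$, every $q'$ between $d_k$ and $q$ satisfies
$$x-q'\ge D_{k-1}-Ck\tau_k\ge\eta(k-1)/4 .$$
This is the second condition in (6). It also gives $E(q'Z_k-x)^+\le C\rho^2/k$.

Take $q'>0$ in this range and put
$$w=x-q'Z_k-D_{k-1}=t-(q'-d_k)-q'(Z_k-1).$$
By Theorem 4(c), the variable $M$ in (16) satisfies, almost surely,
$$M=b+w/D_{k-1}'+O(\tau_k^2+w^2/k^2).$$
This remains true at a stock-out, where $|w|\ge k/C$. We also have
$$E[wZ_k]=-(q'-d_k)+O(k\tau_k^2),\qquad E[w^2Z_k]\le Ck^2\tau_k^2 .$$
Substituting in (16),
$$\partial_q\Psi_k(x,q')=(r_k'(q')-b)-\frac{q'-d_k}{|D_{k-1}'|}+O(\tau_k^2).$$
Integrating from $d_k$ to the maximizer $q$ gives
$$0\le-\tfrac\eta2(q-d_k)^2+C\tau_k^2|q-d_k| .$$
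Thus $|q-d_k|\le C\tau_k^2$, as required.

*LNM.* For $\rho\le\rho_0$ its accuracy is 0. Suppose that $\rho>\rho_0$. Then $\tau_k\le\tau_0$ forces $k$ to exceed any prescribed constant if $\tau_0$ is small.

The feasible plan $v_j=d_j(\lambda)$ comes within $C$ of the Lagrangian bound $\lambda^\top c_k+\sum_{i,j}\pi_{ij}(b_i)$ for (5). So does the optimal plan, and Theorem 2(b) shows that it has $|v_1|\le C$. Its other components solve the deterministic problem for periods $k,\dots,2$ with supply $A\sum_{j=2}^kd_j(\lambda)+O(1)$. By (3), they equal $d_j(\lambda')$ with $\lambda'=\lambda+O(1/k)$. Hence $|e_k|\le C/k\le C\tau_k^2$ and $x_{ik}-q_{ik}\ge\eta(k-2)/2$, which gives (6). ■

**Proof of Theorem 6:** Take $\rho_1\le\tau_0$, so that $\rho\le\rho_0$ and all $\tau_k\le\tau_0$. The functions $d_k^0=d^0$ do not depend on $k$. At a good supply,
$$c_k/k=Ad^0(\lambda)+O(\rho/k).$$

*DDM and DAM.* For DDM, apply Theorem 1 to the noise of one period, with $\sigma=\rho$. For DAM, apply it to the average noise of $k$ periods, which is log-concave with $\sigma=\rho/\sqrt k$. Write $q(\lambda)$ and $x(\lambda)$ for the resulting vectors.

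By (3), there is $\lambda'=\lambda+O(\sigma)$ with $Ax(\lambda')=c_k/k$. At $\lambda'$, the Lagrangian of the method's planning problem has a unique maximizer, and this maximizer uses all resources. The method therefore chooses $q_k=q(\lambda')$ and $x_k=kx(\lambda')$. It has accuracy $C\sigma$, and Theorem 3(a) gives both upper bounds.

For the lower bounds, Theorem 1 gives
$$Ae_k=A\big(q(\lambda')-x(\lambda')\big)+O(\rho/k)=-\sigma A\big(q(\lambda')\circ z'\big)+O(\rho/k).$$
Here $z_i'$ is the upper quantile of the standardized noise at a level $\alpha_i+O(\delta+\rho)$. Since $Q$ is Lipschitz, $z'=z+O(\delta+\rho)$ for DDM. For DAM and $k\ge C$, the Berry–Esseen theorem gives $z'=\hat z+O(\delta+\rho+k^{-1/2})$.

These constants do not depend on $\delta$. So for small $\delta$ and $\rho_1$, the hypothesis on $\kappa$ or $\hat\kappa$ yields $|e_k|\ge\sigma/C$ for all $k$ above a constant $k_0$. Theorem 3(b) now gives
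$$J^*-J^{DDM}\ge\frac{\rho^2(T-k_0)}C-C\rho^4T,\qquad J^*-J^{DAM}\ge\frac{\rho^2}C\sum_{k_0<k\le T}\frac1k-C\rho^4 .$$
These are the claimed bounds for small $\rho_1$ and large $T_1$.

*DET.* At a good supply, (3) shows that DET plans $d^0(\lambda')$ for each remaining period, with $\lambda'=\lambda+O(\rho/k)$. Let DET′ follow DET but act optimally in period 1. It has accuracy $C\rho/k$, so its regret lies in $[0,C\rho^2]$. It remains to compare the two policies in period 1.

Since $P_i$ is decreasing, $R_i(x)\le\max_{v\le x}r_i(v)$. So DET′ earns at most the deterministic value of that period, which is bounded. DET earns at least $1-\rho$ times this value. This proves the upper bound.

For the lower bound, (13) shows that period 1 is active with probability at least $1/2$. On that event DET uses $x_i=q_i=d_i^0(b_i)$ with $b_i=A_i^\top\lambda^*+O(\delta)$. Since $|\kappa|\ge\eta$, some product has $|z_i|\ge1/C$. Keep its limit and change its expected demand to $x_i/(1+\rho z_i)$. The gain is
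$$\begin{aligned}&r_i\Big(\frac{x_i}{1+\rho z_i}\Big)(1-\rho\ell(z_i))-r_i(x_i)(1-\rho\ell(0))\\&\qquad=\rho\,r_i(x_i)\Big[\int_0^{z_i}\big(\Pr(\xi_{i1}>u)-\alpha_i\big)\,du+O(\delta+\rho)\Big].\end{aligned}$$
The density of $\xi_{i1}$ is at least $1/C$ within distance $1/C$ of $z_i$, so the integral is at least $1/C$. For small $\delta$ and $\rho_1$, DET′ therefore gains at least $\rho/C$ on this event. It never earns less than DET in conditional expectation, and the lower bound follows. ■

**Proof of Theorem 7:** Here $q^*_{ik}=1/4$ and $\lambda^*=1/2$. By (8), $d_1(b)$ equals $(1-b)/2$ plus $\rho$ times a smooth function. Near $1/4$ the derivative $R'$ is the inverse of $d_1$, so
$$R'(x)=1-2x+\rho\,\omega(x)$$
with $\omega$ smooth.

Let $W=1+O(\rho)$ be a random variable with mean 1 and variance $v$. Put $F_W(q)=r(q)+ER(1/2-qW)$, and write $F_1$ for the case $W=1$. Near $q=1/4$,
$$F_W'(q)=F_1'(q)-2qv+O(\rho^3),\qquad F_W''(q)=-4+O(\rho).$$
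Let $a=1/4+O(\rho)$ be the local maximizer of $F_1$. Then the local maximizer of $F_W$ is $a-v/8+O(\rho^3)$.

LNM uses the demand $a$ for every product in the first period. By the proof of Theorem 5, the first-period limits and demands of DPM are within $O(\rho)$ of $1/2$ and $1/4$. Near that point its objective $\sum_i[r(q_i)+ER(x_i-q_iZ_{i2})]$ is symmetric, strictly concave and increasing in each $x_i$. So DPM takes $x_i=1/2$ and the common demand $a-\rho^2/8+O(\rho^3)$.

Now let all products use the same $q$ near $1/4$, with limits $1/2$. These limits do not bind, and an equal split of the remaining supply is optimal in the last period. The true revenue is therefore $nF_W(q)$ with $W=\frac1n\sum_iZ_{i2}$, which has variance $\rho^2/n$. It is largest at
$$\hat q=a-\frac{\rho^2}{8n}+O(\rho^3),$$
and using $q$ instead loses $(2n+O(\rho))(q-\hat q)^2$. Up to $O(\rho^5)$, this loss is $\rho^4/(32n)$ for LNM and $(n-1)^2\rho^4/(32n)$ for DPM. Since $J^*\ge nF_W(\hat q)$, all three claims follow. ■

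## BIBLIOGRAPHY

D. Bertsimas and S. de Boer, "Joint Network Pricing and Resource Allocation," working paper, Massachusetts Institute of Technology, 2002.

S. G. Bobkov, "Extremal Properties of Half-Spaces for Log-Concave Distributions," *Ann. Probab.* **24,** 35–48 (1996).

S. G. Bobkov, "Isoperimetric and Analytic Inequalities for Log-Concave Probability Measures," *Ann. Probab.* **27,** 1903–1921 (1999).

D. B. Brown, J. E. Smith and P. Sun, "Information Relaxations and Duality in Stochastic Dynamic Programs," *Opns. Res.* **58,** 785–801 (2010).

W. H. Fleming, "Stochastic Control for Small Noise Intensities," *SIAM J. Control* **9,** 473–517 (1971).

G. Gallego and G. van Ryzin, "A Multiproduct Dynamic Pricing Problem and its Applications to Network Yield Management," *Opns. Res.* **45,** 24–41 (1997).

G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

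S. Jasin, "Reoptimization and Self-Adjusting Price Control for Network Revenue Management," *Opns. Res.* **62,** 1168–1178 (2014).

G. Li, Z. Wang and J. Zhang, "Constant Regret in Network Revenue Management with Multinomial Logit Choice," arXiv:2612.29836, 2026.

F. Messerer, K. Baumgärtner, S. Lucia and M. Diehl, "Fourth-Order Suboptimality of Nominal Model Predictive Control in the Presence of Uncertainty," *IEEE Control Systems Letters* (2024), arXiv:2403.04559.

N. C. Petruzzi and M. Dada, "Pricing and the Newsvendor Problem: A Review with Extensions," *Opns. Res.* **47,** 183–194 (1999).

R. T. Rockafellar and R. J.-B. Wets, "Nonanticipativity and $L^1$-Martingales in Stochastic Optimization Problems," *Math. Programming Study* **6,** 170–187 (1976).

Y. Wang and H. Wang, "Constant Regret Re-solving Heuristics for Price-Based Revenue Management," *Opns. Res.* **70** (2022), arXiv:2009.02861.
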